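# How the Distance Metric Affects Random Bipartite Matching in the Plane: Exact Constants and a Blaschke–Santaló Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing estimates of the optimal distance in a planar random bipartite matching problem (RBMP) depend on the distance metric only through the area of its unit ball. This paper asks whether the shape of that ball also matters. For any norm with unit ball $K$, and for $m\le n$ uniformly distributed demand and supply vertices with $m/n\to1$, we determine the leading term of the expected optimal distance. Its constant $\kappa(K)$ is the maximum of the concave solution of $w^2\det D^2w=1$ that vanishes on the boundary of the polar body $K^\circ$. We then prove that
$$\sqrt{|K^\circ|/\pi}\;\le\;\kappa(K)/\kappa_{\mathrm E}\;\le\;\sqrt{\pi/|K|},$$
where $\kappa_{\mathrm E}$ is the Euclidean constant. Either equality holds only for ellipses. Thus, for a given unit-ball area, Euclidean geometry is the most expensive, and the matching constant lies between the two sides of the Blaschke–Santaló inequality. For the Manhattan metric we prove $1.002<\kappa<1.031$. With the reported value $\kappa_{\mathrm E}\approx0.8523$, the Manhattan-to-Euclidean ratio is between 1.17 and 1.21, below both customary factors $\sqrt{\pi/2}$ and $4/\pi$.

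## 1. Introduction

### 1.1 Background

A mobility platform repeatedly assigns waiting customers to idle vehicles, and planners need the resulting average pickup distance. That distance depends on how vehicles move: drones fly in straight lines, while taxis follow a street grid. Travel along any fixed set of two-way directions, at direction-dependent speeds, is described by a norm.

Shen, Zhai and Ouyang (2024) give approximate formulas for this distance when the vertices are uniform in a ball of an $L^p$ space, a model they call RBMP-B. In the plane, their formulas depend on $p$ only through a factor $|K|^{-1/2}$, where $K$ is the unit ball and $|K|$ is its area. We call this proportionality the *area rule*.

### 1.2 The Question

The area rule is asymptotically exact for a single customer, whose nearest vehicle among $n$ is at expected distance $(1+o(1))\Gamma(3/2)(n|K|)^{-1/2}$. When demand and supply are nearly balanced, however, customers compete over many length scales. Does the rule survive this competition? If not, in which direction does it fail, and by how much?

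### 1.3 Contribution

This paper answers these questions in three steps.

1. Proposition 1 gives the exact leading term for every planar norm, every Lipschitz service region, and all set sizes with $m/n\to1$.
2. Proposition 2 shows that the area rule, calibrated on the Euclidean metric, strictly overestimates the distance for every norm whose unit ball is not an ellipse. The true value always exceeds 90% of the estimate.
3. Proposition 3 locates the Manhattan constant within 3%.

Section 2 reviews earlier work. Section 3 derives the distance formula, and Section 4 compares norms. Section 5 gives implications for mobility services, and Section 6 concludes.

## 2. Literature Review

Ajtai et al. (1984) showed that the balanced planar matching distance has order $\sqrt{\ln n/n}$. For squared Euclidean cost, the constant was predicted by Caracciolo et al. (2014) and proved by Ambrosio et al. (2019). Kanoria (2022) studied orders of magnitude under excess supply.

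The closest work is Armegioiu et al. (2026). They found the constant for every power $q\ge1$ of the Euclidean distance, for balanced matching on the torus. Their method turns the logarithm of frequency into the time of a controlled martingale, whose Bellman equation is a parabolic Monge–Ampère equation. Section 3 uses this idea, their optimal transverse control, and their use of gradient truncation. Our proof replaces their radial profile by a Dirichlet problem on $K^\circ$, and it also handles boundaries and excess supply. Huang et al. (2026) obtained the Euclidean limit for transport between a sample and the uniform measure on a square.

On the geometric side, Talenti (1981) compared planar Monge–Ampère equations with radial ones on a disc of equal perimeter. Section 4.2 follows that general strategy, but preserves the area of the polar body instead. Affine isoperimetric inequalities have been linked to Monge–Ampère eigenvalues, energies and maximum principles by Brandolini et al. (2009), Della Pietra et al. (2026) and Porricelli (2026). We know of no earlier result on how the matching constant depends on the norm. Table 1 summarizes the planar results for unsquared distance.

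**Table 1.** Planar results for unsquared distance.

| Metric | Vertices | Result | Literature |
|---|---|---|---|
| Euclidean, Manhattan | $m=1$ | Leading term | Daganzo (1978) |
| Euclidean | $m=n$ | Order | Ajtai et al. (1984) |
| $L^p$ | All | Approximate (area rule) | Shen et al. (2024) |
| Euclidean | $m=n$ | Leading term | Armegioiu et al. (2026) |
| **Any norm** | **$m/n\to1$** | **Leading term and extremal norms** | **This study** |

## 3. Matching Distance under an Arbitrary Norm

### 3.1 Problem Definition

Let $\|\cdot\|$ be a norm on $\mathbb R^2$ with unit ball $K$. Let $K^\circ=\{z:z\cdot x\le\|x\|\ \forall x\}$, and let $\Omega$ be its interior. Write $|x|$ for Euclidean length, $e=e_\theta=(\cos\theta,\sin\theta)$, and $x^\perp$ for $x$ rotated by $\pi/2$.

The service region $Q$ is a bounded Lipschitz domain of unit area. Demand vertices $X_1,\dots,X_m$ and supply vertices $Y_1,\dots,Y_n$, with $m\le n$, are independent and uniform in $Q$. Define
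$$C^*=\frac1m\min_{v\text{ injective}}\sum_{i=1}^m\|X_i-Y_{v(i)}\|,\qquad N=\min\Big\{n,\Big(\frac n{n-m}\Big)^2\Big\},$$
with $N=n$ if $m=n$. Limits are taken along any sequence with $N\to\infty$, that is, with $n\to\infty$ and $m/n\to1$. Constants $C$ do not depend on $m$ or $n$.

On every bounded open convex set $\Omega\subset\mathbb R^2$, the problem
$$w^2\det D^2w=1\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega \tag{1}$$
has a unique positive concave solution $w=w_\Omega\in C^\infty(\Omega)\cap C(\overline\Omega)$ (Le, 2022, Theorem 1.1, building on Cheng and Yau, 1977). Its Hessian is negative definite. Our $\Omega$ is symmetric, so $w$ is even and is largest at the origin. Set
$$\kappa=\kappa(K)=w_\Omega(0),$$
and let $\kappa_{\mathrm E}$ be this value for the unit disc.

**Lemma 1.** *Let $v\in C^2(\Omega)\cap C(\overline\Omega)$ be positive in $\Omega$.*

*(a) If $D^2v<0$ and $v^2\det D^2v\ge1$, then $v\ge w$. If also $v(0)=w(0)$, then $v\equiv w$.*

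*(b) If $v^2\det D^2v\le1$ and $v=0$ on $\partial\Omega$, then $v\le w$.*

*(c) The value $w_\Omega(0)$ is nondecreasing in $\Omega$, and $w_{A\Omega}(0)=|\det A|^{1/2}w_\Omega(0)$ for invertible linear $A$.*

*(d) For each $x\in\mathbb R^2$, the maximum of $x\cdot z+w(z)$ over $K^\circ$ is attained only inside $\Omega$.*

**Proof.** (a) At a negative minimum of $v-w$ we have $0<-D^2v\le-D^2w$. Hence $\det D^2v\le w^{-2}<v^{-2}$, a contradiction. Subtracting the logarithms of the two relations gives $-a^{ij}\partial_{ij}(v-w)+c\,(v-w)\ge0$, with continuous elliptic coefficients and $c>0$. The strong maximum principle gives the second claim.

(b) At a positive maximum of $v-w$ we have $\det D^2v\ge w^{-2}>v^{-2}$, a contradiction.

(c) This follows from (a) and a change of variables.

(d) Suppose the maximum is attained at $z_0\in\partial\Omega$. Then $w(z)\le|x||z-z_0|$. Let $\Gamma$ be the interior of the convex hull of $z_0$ and a closed disc inside $\Omega$. On $\Gamma$ we have $\operatorname{dist}(z,\partial\Omega)\ge c|z-z_0|$, so concavity gives $|\nabla w|\le w/\operatorname{dist}(z,\partial\Omega)\le C$. Therefore $\int_\Gamma w^{-2}=|\nabla w(\Gamma)|<\infty$. This contradicts $\int_\Gamma|z-z_0|^{-2}dz=\infty$. ∎

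### 3.2 Decomposition by Scale

Define
$$\nu=\frac1{\sqrt{2n}}\Big[\sum_i(\delta_{X_i}-\mathbf 1_Q)-\sum_j(\delta_{Y_j}-\mathbf 1_Q)\Big],\qquad \mu=\frac{n-m}{\sqrt{2n}}.$$
Then
$$\frac{mC^*}{\sqrt{2n}}=\max\Big\{\nu(f)-\mu\int_Qf:\ f\ge0\text{ on }Q,\ |f(x)-f(y)|\le\|x-y\|\Big\}. \tag{2}$$
Indeed, the objective equals $(\sum f(X_i)-\sum f(Y_j))/\sqrt{2n}$, which is at most the left side. Equality holds for $f(x)=\min_j(b_j+\|x-Y_j\|)$, where $b_j\ge0$ are optimal dual prices of the assignment problem.

The relevant frequencies are $\lambda_t=\sqrt{n/N}\,N^{t/2}$ for $0\le t\le1$. Thus $\lambda_0=\max\{1,\sqrt2\mu\}$ and $\lambda_1=\sqrt n$. Put $T=(\ln N)/(8\pi)$.

Place $\overline Q$ in the interior of a period cell of a fixed square torus $\mathbb T$. Write $\sigma(D)$ for the Fourier multiplier with symbol $\sigma(k)$ on the modes $e^{ik\cdot x}$. Let $S_\lambda$ have symbol $s(|k|/\lambda)$, where $s$ is smooth, equal to 1 on $[0,1]$ and equal to 0 on $[2,\infty)$. These operators are uniformly bounded on $L^1$, and $\|f-S_\lambda f\|_\infty\le C\|\nabla f\|_\infty/\lambda$.

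Let $J_n$ be the vector field obtained from $\nu$ by the multiplier
$$\frac{ik}{\sqrt T|k|^2}\big[s(|k|/\lambda_1)-s(|k|/\lambda_0)\big].$$
The total variation of $\nu$ is at most $C\lambda_1$. Hence, for Lipschitz $f$ on $\mathbb T$,
$$\nu(f)=\int_{\mathbb T}f\,S_{\lambda_0}\nu+\sqrt T\int_{\mathbb T}J_n\cdot\nabla f+O(\|\nabla f\|_\infty). \tag{3}$$
Also $\hat\nu(0)=0$ and $\mathbb E|\hat\nu(k)|^2\le1$, so
$$\mathbb E\|S_\lambda\nu\|_2^2\le C\lambda^2\quad\text{for all }\lambda>0,\qquad \mathbb E\|J_n\|_2^2\le C. \tag{4}$$

We next describe the limiting noise. Let $W$ be white noise on $[0,1]\times[0,2\pi)$ with intensity $dt\,d\theta/\pi$. We test it only against *odd* functions, those with $F(t,\theta+\pi)=-F(t,\theta)$, and use the filtration in $t$ generated by these variables $W[F]$. A *control* is a square-integrable predictable real process $\beta_t(\theta)$ that is $\pi$-periodic in $\theta$. Set
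$$B_t=\int_0^t\!\!\int e_\theta\,dW,\qquad Z^\beta_t=\int_0^t\!\!\int\beta\,e_\theta\,dW.$$
Then $B$ is a standard planar Brownian motion. The next lemma, proved in Appendix A, realizes any $Z^\beta_1$ as the limit of a gradient field.

**Lemma 2.** *For every control $\beta$ there are random smooth functions $\varphi_n$ on $\mathbb T$ with $\lambda_0^2\,\mathbb E\|\varphi_n\|_2^2\to0$ and*
$$\mathbb E\int_Q\Psi(J_n,\nabla\varphi_n)\to\mathbb E\Psi(B_1,Z_1^\beta),\qquad \mathbb E\int_{\mathbb T\setminus Q}\Psi(J_n,\nabla\varphi_n)\to0$$
*for each of the three functions $\Psi(a,b)=\|a+b^\perp\|$, $a\cdot b$, and $\operatorname{dist}(b,K^\circ)^2$.*

### 3.3 Bounds from Controls

**Lemma 3.** *For every control $\beta$,*
$$\limsup\frac{m\,\mathbb E[C^*]}{\sqrt{2nT}}\le\mathbb E\|B_1+(Z_1^\beta)^\perp\|.$$

**Proof.** Let $f$ be optimal in (2). Subtracting a constant, we may assume $\inf_Qf=0$, so $f\le C$. Put $A=\int_Qf$. The extension operator of Stein (1970, Chapter VI) is bounded on both $L^1$ and $W^{1,\infty}$. Together with a fixed cutoff, it extends $f$ to $\mathbb T$ with $\|f\|_1\le CA$ and $\|f\|_{W^{1,\infty}}\le C$.

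*Low frequencies.* We show that $\int fS_{\lambda_0}\nu-\mu A$ is bounded above by a random variable with bounded mean. If $\lambda_0=1$, this follows from (4).

Otherwise $\lambda_0=\sqrt2\mu$. For $j\ge0$ put
$$r_j=2^{-j}\lambda_0,\qquad \nu_j=(S_{r_j}-S_{r_j/2})\nu,\qquad f_j=(S_{2r_j}-S_{r_j/4})f.$$
Then $\int fS_{\lambda_0}\nu=\sum_j\int f_j\nu_j$ and $\|f_j\|_2^2\le\|f_j\|_1\|f_j\|_\infty\le CA/r_j$. With $\Sigma=\sum_jr_j^{-1/2}\|\nu_j\|_2$, this gives
$$\int fS_{\lambda_0}\nu-\mu A\le C\sqrt A\,\Sigma-\mu A\le C\Sigma^2/\mu.$$
By (4) and Minkowski's inequality, $\mathbb E\Sigma^2\le C(\sum_jr_j^{1/2})^2\le C\mu$, as required.

*Middle frequencies.* The field $(\nabla\varphi_n)^\perp$ has zero divergence, and $\nabla f\in K^\circ$ almost everywhere in $Q$. Therefore
$$\int_{\mathbb T}J_n\cdot\nabla f\le\int_Q\|J_n+(\nabla\varphi_n)^\perp\|+C\int_{\mathbb T\setminus Q}\|J_n+(\nabla\varphi_n)^\perp\|.$$
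Insert both estimates into (2) and (3), divide by $\sqrt T$, and apply Lemma 2. ∎

**Lemma 4.** *If $Z_1^\beta\in K^\circ$ almost surely, then*
$$\liminf\frac{m\,\mathbb E[C^*]}{\sqrt{2nT}}\ge\mathbb E[B_1\cdot Z_1^\beta].$$

**Proof.** We use a scalar form of the sharp Lipschitz truncation of Müller (1999), and include the argument. Regard $\varphi_n$ as periodic on $\mathbb R^2$ and put $d=\operatorname{dist}(\nabla\varphi_n,K^\circ)$. Lemma 2 gives $\mathbb E\|d\|_2^2\to0$. Fix $\varepsilon\in(0,1/2)$ and let
$$G=\{\mathcal Md\le\varepsilon^3,\ |\varphi_n|\le1/\lambda_0\},$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. The maximal inequality and Lemma 2 give $\mathbb E|\mathbb T\setminus G|\to0$.

Take $x,y\in G$ and put $r=|x-y|$. Let $z$ be uniform in the disc of radius $\varepsilon r$ about their midpoint. Integration along two segments gives
$$|\varphi_n(x)-\varphi_n(y)|\le\|x-z\|+\|z-y\|+\int_{[x,z]}d+\int_{[y,z]}d.$$
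The small disc lies inside the disc of radius $r$ about $x$, so the mean of the first integral is at most $\varepsilon^{-2}r\,\mathcal Md(x)\le\varepsilon r$. The same holds for the second. Thus $\varphi_n$ is $(1+C\varepsilon)$-Lipschitz on $G$ for $\|\cdot\|$, with $C$ depending only on $K$.

Extend $\varphi_n|_G$ by McShane's formula, which preserves the Lipschitz constant and periodicity. Clip the extension to $[-1/\lambda_0,1/\lambda_0]$ and call it $f$; take $f=0$ if $G$ is empty. Then $\nabla f=\nabla\varphi_n$ almost everywhere on $G$, and $|\nabla f-\nabla\varphi_n|\le C+d$ elsewhere. Hence $\mathbb E\|\nabla f-\nabla\varphi_n\|_2^2\to0$.

Now use $(f+1/\lambda_0)/(1+C\varepsilon)$ in (2). By (3) and $\mu\le\lambda_0$,
$$(1+C\varepsilon)\frac{mC^*}{\sqrt{2n}}\ge\sqrt T\int_{\mathbb T}J_n\cdot\nabla f-\frac C{\lambda_0}\|S_{\lambda_0}\nu\|_2-C.$$
Take expectations, apply (4) and Lemma 2, and let $\varepsilon\to0$. ∎

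### 3.4 Main Result

**Proposition 1.** *For every norm and every region $Q$ as above,*
$$\mathbb E[C^*]=\big(\kappa(K)+o(1)\big)\sqrt{\frac{\ln N}{2\pi n}}\qquad\text{as }N\to\infty. \tag{5}$$

**Proof.** It suffices to find controls that bring the bounds of Lemmas 3 and 4 arbitrarily close to $\sqrt2\kappa$. For positive definite $H$ we use the identity
$$\int_0^{2\pi}\frac{d\theta}{\pi\,e\cdot He}=\frac2{\sqrt{\det H}}. \tag{6}$$
Both feedback controls below are smooth and are stopped inside compact sets. Their stochastic equations therefore have strong solutions, and the controls are bounded.

*Lower bound.* Fix a small $\delta>0$. Put $c_t=\sqrt{2(1-t)}$ and $H=-D^2w(Z^\beta_t)$, so that $\sqrt{\det H}=1/w$. Use
$$\beta_t(\theta)=\frac1{c_t\,e\cdot He}$$
until the first time $\sigma$ at which $w(Z^\beta_t)=\delta$ or $t=1-\delta$. Use $\beta=0$ afterwards. Then $Z_1^\beta\in K^\circ$.

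By (6), $\int\beta\,d\theta/\pi=2w/c_t$. By Itô's formula and (6), the drift of $c_tw(Z^\beta_t)$ is $-w/c_t-w/c_t$. Consequently,
$$\mathbb E[B_1\cdot Z_1^\beta]=\mathbb E\int_0^\sigma\frac{2w}{c_t}\,dt=\sqrt2\kappa-\mathbb E[c_\sigma w(Z^\beta_\sigma)]\ge\sqrt2\kappa-\sqrt2\,\delta-\sqrt{2\delta}\,\kappa.$$

*Upper bound.* For $\tau>0$ define
$$u(x,\tau)=\max_{z\in K^\circ}\{x\cdot z+\sqrt{2\tau}\,w(z)\}\ \ge\ \|x\|.$$
By Lemma 1(d), the maximizer $z$ is interior. Thus $u$ is smooth, $D^2u=(-\sqrt{2\tau}\,D^2w(z))^{-1}$, and
$$\partial_\tau u=\frac{w(z)}{\sqrt{2\tau}}=\sqrt{\det D^2u}.$$
Put $M_t=B_t+(Z_t^\beta)^\perp$ and $H=D^2u(M_t,1+\delta-t)$. Use
$$\beta_t(\theta)=-\frac{e^\perp\cdot He}{e^\perp\cdot He^\perp}$$
until the first time $\sigma$ at which $\|M_t\|=R$ or $t=1$. Use $\beta=0$ afterwards.

The integrand $b=e+\beta e^\perp$ of $M$ satisfies $b\cdot Hb=\det H/(e^\perp\cdot He^\perp)$. By (6), the process $u(M_t,1+\delta-t)$ has zero drift before $\sigma$. Hence $\mathbb E\|M_\sigma\|\le\sqrt{2(1+\delta)}\,\kappa$, and so $\mathbb P(\sigma<1)\le C/R$. After $\sigma$, the increments of $M$ are Brownian. Therefore
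$$\mathbb E\|M_1\|\le\sqrt{2(1+\delta)}\,\kappa+C/R.$$
Let $R\to\infty$ and $\delta\to0$. ∎

## 4. Comparison of Distance Metrics

This section uses the following classical facts about origin-symmetric planar convex bodies $L$ (see Schneider, 2014, for background). Brackets $\langle\cdot\rangle$ denote averages over $\theta$.

- **Blaschke–Santaló and Mahler:** $8\le|L||L^\circ|\le\pi^2$, with equality on the right only for ellipses.
- **Affine isoperimetric inequality:** if $L$ has a positive continuous radius of curvature $\rho(\theta)$, then $\langle\rho^{2/3}\rangle^3\le|L|/\pi$.
- **Steiner symmetrization:** some sequence of successive symmetrals of $L$, about lines through the origin, converges to the disc of the same area.
- **Bertrand–Brunn:** if every family of parallel chords has collinear midpoints, then $L$ is an ellipse.

### 4.1 Lower Bound

**Lemma 5.** *Let $\Omega'$ be a Steiner symmetral of $\Omega$ about a line through the origin. Then $w_{\Omega'}(0)\le w_\Omega(0)$. Equality forces the chords of $\Omega$ perpendicular to that line to have collinear midpoints.*

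**Proof.** Use coordinates $(x,y)$ and symmetrize in $y$. The symmetral of the convex body $\{0\le s\le w(x,y)\}$ is the region under a concave function $v$ on $\Omega'$. We have $v(0)=w(0)$. Also $v$ tends to zero at $\partial\Omega'$, because its positive superlevel sets are compact in $\Omega'$.

First we check that $v$ is smooth. Let $\bar w(x)=\max_yw(x,y)$. Since $w_{yy}<0$, Taylor's formula gives $w=\bar w(x)-\eta(x,y)^2$, with $\eta$ smooth and $\eta_y>0$. Invert this as $y=Y(x,\eta)$. Then $v=\bar w(x)-\eta^2$ at $y=\frac12[Y(x,\eta)-Y(x,-\eta)]$, which is again a smooth change of variables.

On $\{0<s<\bar w(x)\}$, write the two sides of the graph of $w$ as $y=F_1(x,s)$ and $y=-F_2(x,s)$. Both $F_i$ are concave. Computing Gauss curvature in the two graph representations gives $\det D^2w=\det D^2F_i/(\partial_sF_i)^4$. So (1) becomes
$$\sqrt{\det D^2F_i}=(\partial_sF_i)^2/s.$$
The graph of $v$ is $y=\pm F$ with $F=(F_1+F_2)/2$. Minkowski's determinant inequality and convexity of the square give
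$$\sqrt{\det D^2F}\ \ge\ \frac{(\partial_sF_1)^2+(\partial_sF_2)^2}{2s}\ \ge\ \frac{(\partial_sF)^2}s. \tag{7}$$
Thus $v^2\det D^2v\ge1$ for $y\ne0$, and by continuity throughout $\Omega'$. Lemma 1(a) gives $v\ge w_{\Omega'}$.

If the values at the origin agree, then $v\equiv w_{\Omega'}$ and both steps of (7) are equalities. The second gives $\partial_sF_1=\partial_sF_2$. The first makes the two Hessians proportional. They have the same determinant, so they coincide. Hence $F_1-F_2$ is an affine function of $x$ alone, and letting $s\to0$ proves the claim. ∎

### 4.2 Upper Bound

The upper bound comes from applying affine inequalities to weighted Minkowski sums of the superlevel sets of $w$.

**Lemma 6.** *If $|K|=\pi$ and $K$ is not an ellipse, then $\kappa(K)<\kappa_{\mathrm E}$.*

**Proof.** *Step 1: auxiliary convex bodies.* For $0<\tau<\kappa$, let $z(\theta,\tau)$ be the point of the curve $\{w=\kappa-\tau\}$ with outer normal $e_\theta$. Put
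$$h=z\cdot e_\theta,\qquad\rho=h+h_{\theta\theta},\qquad q=|\nabla w(z)|.$$
Here $h$ is the support function of the curve and $\rho$ is its radius of curvature. All three functions are smooth and positive, and $h_\tau=1/q$.

In the coordinates $(\tau,\theta)$, the map $z$ has Jacobian $\rho/q$, and the map $-\nabla w=qe_\theta$ has Jacobian $qq_\tau$. Hence $\det D^2w=q^2q_\tau/\rho$, and (1) reads
$$\partial_\tau(q^3)=\frac{3\,(h+h_{\theta\theta})}{(\kappa-\tau)^2}. \tag{8}$$
Define
$$H(\theta,\tau)=3\int_0^\tau\frac{h(\theta,s)}{(\kappa-s)^2}\,ds.$$
This is the support function of a symmetric convex body $L_\tau$. Since $q\to0$ uniformly as $\tau\to0$, integrating (8) gives $H+H_{\theta\theta}=q^3$, first in distributions and then classically. Thus $L_\tau$ has radius of curvature $q^3$. The affine isoperimetric and Blaschke–Santaló inequalities yield
$$\langle q^2\rangle^3\le\frac{|L_\tau|}\pi\le\frac\pi{|L_\tau^\circ|}=\langle H^{-2}\rangle^{-1}. \tag{9}$$

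*Step 2: a linear functional adapted to $K$.* Let $\omega(\theta)=\|e_\theta\|$. This is the support function of $K^\circ$, and $\langle\omega^{-2}\rangle=|K|/\pi=1$. Define $\Lambda(g)=\langle g\,\omega^{-3}\rangle$. For positive continuous $g$, Hölder's inequality gives $1\le\Lambda(g)^{2/3}\langle g^{-2}\rangle^{1/3}$. That is,
$$\Lambda(g)\ge\langle g^{-2}\rangle^{-1/2}, \tag{10}$$
with equality only if $g$ is proportional to $\omega$.

Put $y(\tau)=\Lambda(h)$ and $Y(\tau)=\Lambda(H)$. Then
$$y(0+)=Y(0+)=0,\qquad y(\kappa-)=\Lambda(\omega)=1,\qquad Y'=\frac{3y}{(\kappa-\tau)^2}.$$
Applying (10), then (9), then (10) again gives
$$y'=\Lambda(1/q)\ge\langle q^2\rangle^{-1/2}\ge\langle H^{-2}\rangle^{1/6}\ge Y^{-1/3}.$$
Equality throughout would make $L_\tau$ both an ellipse and a dilate of $K^\circ$. This is excluded, so $y'>Y^{-1/3}$ for every $\tau$.

*Step 3: comparison with the disc.* Define
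$$R(\tau)=1-\int_\tau^\kappa Y(s)^{-1/3}ds.$$
Then $R$ is increasing, $R\ge y$, $R(0)>0$ and $R(\kappa)=1$. On the unit disc, let $v=\kappa$ for $|z|\le R(0)$, and let $v=\kappa-\tau$ for $|z|=R(\tau)$.

On the annulus, $|\nabla v|=Y^{1/3}$, which tends to zero at the inner circle. So $v$ is $C^1$ in the open disc. The Jacobian calculation of Step 1 gives, on the annulus,
$$\det D^2v=\frac{Y'}{3R}=\frac{y}{R\,v^2}\le\frac1{v^2}.$$

Let $w_{\mathrm E}$ solve (1) on the unit disc. It is radial, with a negative radial derivative away from the origin. A positive maximum of $v-w_{\mathrm E}$ cannot occur on the open annulus, by the argument of Lemma 1(b). It cannot occur where $|z|\le R(0)$, because $v-w_{\mathrm E}$ has a positive radial derivative for $0<|z|\le R(0)$. Both functions vanish on the unit circle, so $v\le w_{\mathrm E}$. Evaluating at radius $R(0)>0$ gives $\kappa<w_{\mathrm E}(0)$. ∎

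### 4.3 Main Result

**Proposition 2.** *For every planar norm,*
$$\kappa_{\mathrm E}\sqrt{\frac{|K^\circ|}\pi}\ \le\ \kappa(K)\ \le\ \kappa_{\mathrm E}\sqrt{\frac\pi{|K|}}. \tag{11}$$
*Each equality holds if and only if $K$ is an ellipse. Moreover, $\kappa(K)$ always exceeds $\sqrt8/\pi>0.9$ times the right side.*

**Proof.** For ellipses, both equalities follow from Lemma 1(c). For other bodies, Lemma 6 and scaling give the strict upper bound.

Apply Lemma 5 along symmetrals of $\Omega$ converging to a disc. These eventually contain every smaller concentric disc, so Lemma 1(c) gives the lower bound. If it is attained, no symmetrization can lower $w_\Omega(0)$ further. Lemma 5 and the Bertrand–Brunn theorem then show that $\Omega$, and hence $K$, is an ellipse.

Finally, the ratio of the two outer terms in (11) is $\sqrt{|K||K^\circ|}/\pi\ge\sqrt8/\pi$. The equality cases make the last claim strict. ∎

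### 4.4 Special Case: Manhattan Distance

**Proposition 3.** *For the $L^1$ norm,*
$$1.0025<\sqrt{\frac{60}{19\pi}}\ \le\ \kappa\ \le\ \sqrt{\frac{10}{3\pi}}<1.0301.$$

**Proof.** Here $\Omega=(-1,1)^2$. Write $z_i=2\Phi(t_i)-1$, where $\Phi$ is the standard normal distribution function. Put $r=(t_1^2+t_2^2)/2$ and $P=t_1^2t_2^2\in[0,r^2]$. For parameters $\gamma,b>0$, define
$$x=b+r,\qquad g=\frac12+\frac\gamma x,\qquad g_0=\frac12+\frac\gamma b,\qquad v=\sqrt{\frac2{\pi g_0}}\;e^{-r/2}\Big(\frac bx\Big)^\gamma.$$
The function $v$ is smooth and positive in $\Omega$, and tends to zero on $\partial\Omega$. We have
$$\frac{dv}{dr}=-gv,\qquad(\partial_{z_i}r)^2=\frac\pi2t_i^2e^{t_i^2},\qquad\partial_{z_i}^2r=\frac\pi2(1+t_i^2)e^{t_i^2}.$$
The chain rule gives $v^2\det D^2v=E(r,P)/g_0^2$, where
$$E(r,P)=\Big(\frac bx\Big)^{4\gamma}g\left[g(1+r)-\Big(\frac\gamma x+\frac{2\gamma(\gamma+1)}{x^2}\Big)(r+P)\right].$$
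Note that $E(0,0)=g_0^2$ and that $E$ decreases in $P$.

*Lower bound.* Take $\gamma=1/2$ and $b=15/4$, so $g_0=19/30$. With $y=1/x\in(0,4/15]$,
$$E(r,0)=\frac{b^2}{16}\,(4y-7y^2-19y^3+37y^4+45y^5).$$
The derivative of this polynomial is
$$(1-4y)^2(4+18y+14y^2)+y^2(9-28y+y^2)>0.$$
Thus $E(r,P)\le E(r,0)\le g_0^2$, and Lemma 1(b) gives $\kappa\ge v(0)$.

*Upper bound.* Take $\gamma=1/5$ and $b=2$, so $g_0=3/5$. Then $E(r,r^2)$ is a positive constant times
$$x^{-19/5}(5x+2)(x-1)(5x^2+2x+16).$$
Its derivative has the sign of
$$25r^4+220r^3+144r^2-536r+320\ \ge\ 584r^2-756r+320\ >\ 0,$$
where we used $r^3\ge2r^2-r$. Thus $E(r,P)\ge E(r,r^2)\ge g_0^2$. The Hessian of $v$ is negative definite at the origin and is never singular, so it is negative definite throughout $\Omega$. Lemma 1(a) gives $\kappa\le v(0)$. ∎

## 5. Insights for Mobility Systems

### 5.1 Converting Straight-line Distances to Street Distances

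Two factors are commonly used to convert Euclidean distance to Manhattan distance. The factor $4/\pi\approx1.273$ is the mean for a trip in a uniformly random direction. The factor $\sqrt{\pi/2}\approx1.253$ comes from the area rule.

Proposition 2 shows that both are too large for nearly balanced optimal matching. Armegioiu et al. (2026) report the numerical value $\kappa_{\mathrm E}\approx0.8523$, which is not used in any proof above. With it, Proposition 3 puts the limiting factor between 1.17 and 1.21.

In a circular region, the Euclidean-optimal matching has uniformly distributed directions. Its expected Manhattan length is therefore exactly $4/\pi$ times its expected Euclidean length. Optimizing directly for the street grid saves between 5% and 8% of that length in the limit.

### 5.2 The Value of Spare Vehicles

Suppose a fraction $\varepsilon=(n-m)/n$ of the vehicles is spare, with $n^{-1/2}\le\varepsilon\to0$. Equation (5) becomes
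$$\mathbb E[C^*]\sim\kappa(K)\sqrt{\frac{\ln(1/\varepsilon)}{\pi n}}.$$
The metric and the imbalance enter as separate factors, and the shape of the region does not enter at leading order. A surplus of $\sqrt n$ vehicles leaves the balanced leading term unchanged. A surplus of $n^{3/4}$ divides it by $\sqrt2$.

## 6. Conclusion

The shape of the unit ball affects the optimal matching distance at leading order. Among norms with a given unit-ball area, ellipses give the longest distance, and any other shape gives a strict saving of less than 10%.

Three limitations remain. The results are asymptotic and come with no convergence rate, so they do not conflict with the accuracy that Shen et al. (2024) observed for a few hundred vertices. We have not found a closed form for the Manhattan constant. Finally, Mahler's inequality suggests that parallelograms minimize $\kappa(K)\sqrt{|K|}$, which would make the Manhattan metric the cheapest. We leave this as a conjecture.

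## References

- Ajtai, M., Komlós, J., and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4:259–264.
- Ambrosio, L., Stra, F., and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173:433–477.
- Armegioiu, V., Goldman, M., Grotto, F., and Trevisan, D. (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.
- Brandolini, B., Nitsch, C., and Trombetti, C. (2009). New isoperimetric estimates for solutions to Monge–Ampère equations. *Annales de l'Institut Henri Poincaré C*, 26:1265–1275.
- Caracciolo, S., Lucibello, C., Parisi, G., and Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. *Physical Review E*, 90:012118.
- Cheng, S.-Y. and Yau, S.-T. (1977). On the regularity of the Monge–Ampère equation $\det(\partial^2u/\partial x_i\partial x_j)=F(x,u)$. *Communications on Pure and Applied Mathematics*, 30:41–68.
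- Daganzo, C. F. (1978). An approximate analytic model of many-to-many demand responsive transportation systems. *Transportation Research*, 12:325–333.
- Della Pietra, F., Masiello, A. L., Nitsch, C., Salerno, F., and Trombetti, C. (2026). Kohler-Jobin inequalities for the Monge–Ampère operator. arXiv:2612.05349.
- Huang, W., Wang, R., Wu, Y., and Meng, D. (2026). Exact endpoint asymptotics and almost-sure limits for uniform empirical measures in two dimensions. arXiv:2610.21070.
- Kanoria, Y. (2022). Dynamic spatial matching. arXiv:2105.07329.
- Le, N. Q. (2022). Optimal boundary regularity for some singular Monge–Ampère equations on bounded convex domains. *Discrete and Continuous Dynamical Systems*, 42:2199–2214.
- Müller, S. (1999). A sharp version of Zhang's theorem on truncating sequences of gradients. *Transactions of the AMS*, 351:4585–4597.
- Porricelli, A. (2026). Sharpness and planar stability of the Alexandrov–Bakelman–Pucci estimate: a convex geometric approach. arXiv:2607.24388.
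- Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press.
- Shen, S., Zhai, Y., and Ouyang, Y. (2024). Expected optimal distances of random bipartite matching in $D$-dimensional spaces: approximate formulas and applications to mobility services. arXiv:2406.12174.
- Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.
- Talenti, G. (1981). Some estimates of solutions to Monge–Ampère type equations in dimension two. *Annali della Scuola Normale Superiore di Pisa*, 8:183–230.

## Appendix A. Proof of Lemma 2

*Step 1: moments.* Let $\sigma$ be a finitely supported symbol with real convolution kernel $g$ on $\mathbb T$. The value $\sigma(D)\nu(x)$ is a sum of $m+n$ independent centered variables. Their variances sum to at most $\|g\|_2^2$, and their fourth moments sum to at most $C\|g\|_4^4/n$. Parseval's identity and the Hausdorff–Young inequality give, uniformly in $x$,
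$$\mathbb E|\sigma(D)\nu(x)|^4\le C\big(\|\sigma\|_{\ell^2}^4+n^{-1}\|\sigma\|_{\ell^{4/3}}^4\big).$$
Suppose $\sigma$ is supported in $\lambda_a\le|k|\le\lambda_b$, with $0<a<b<1$. Since $\lambda_b^2=o(n)$, summing over the lattice gives
$$\mathbb E|\sigma(D)\nu(x)|^4\le\begin{cases}C\lambda_b^4&\text{if }|\sigma|\le C,\\ C&\text{if }|\sigma|\le C/(\sqrt T|k|),\\ C\lambda_a^{-4}&\text{if }|\sigma|\le C/|k|^2.\end{cases} \tag{12}$$
In the middle case, the fourth moments of the summands total $O(\lambda_b^2/n)=o(1)$.

*Step 2: a pointwise central limit theorem.* Let $F(t,\theta)$ be smooth, real, odd, and supported in $a\le t\le b$, with $0<a<b<1$. Define
$$W_n[F]=\sigma_F(D)\nu,\qquad\sigma_F(k)=\frac{iF(t,\theta)}{\sqrt T|k|}\quad\text{for }k=\lambda_te_\theta.$$
The kernel $g_F$ is real because $F$ is odd. We have $|\nabla\sigma_F|\le C|k|^{-2}$ and $\lambda_a\to\infty$, so lattice sums may be replaced by integrals. Since $d\ln|k|=4\pi T\,dt$, for two such functions $F$ and $\tilde F$,
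$$\int_{\mathbb T}g_Fg_{\tilde F}=\frac1{4\pi^2}\int\sigma_F\overline{\sigma_{\tilde F}}\,dk+o(1)=\iint F\tilde F\,\frac{dt\,d\theta}\pi+o(1).$$
For either generator $k_0$ of the frequency lattice, Parseval's identity also gives
$$\int_{\mathbb T}|1-e^{ik_0\cdot x}|^2g_F^2\le C\sum_k|\sigma_F(k)-\sigma_F(k-k_0)|^2\le C\lambda_a^{-2}\to0.$$
So the mass of $g_F^2$ concentrates at the origin. By Cauchy–Schwarz, $\|g_F\|_1\to0$, and the centering terms are negligible.

It follows that, for $x\notin\partial Q$, the covariance of $W_n[F](x)$ and $W_n[\tilde F](x)$ tends to $\mathbf 1_Q(x)\,\mathbb E\big[W[F]W[\tilde F]\big]$. By Lyapunov's theorem, finitely many such variables converge jointly in law to the corresponding $W[F]$ if $x\in Q$. They converge to zero if $x\notin\overline Q$.

*Step 3: elementary controls.* Call $\beta$ elementary if it is a finite sum
$$\beta=\sum_j\chi_j\big(W[F_{j1}],\dots,W[F_{jr}]\big)\,\beta_j(t,\theta)$$
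with the following properties, for some $0<a_j<b_j<1$:

- Each $\chi_j$ is smooth and bounded, with bounded gradient.
- Each $F_{jl}$ is as in Step 2 and is supported in $t\le a_j$.
- Each $\beta_j$ is deterministic, smooth, $\pi$-periodic, and compactly supported in $b_j\le t<1$.

Elementary controls are dense in the space of controls. Indeed, simple predictable processes are dense, and their random coefficients can be approximated in $L^2$ by smooth functions of finitely many earlier $W[F]$.

Let $\psi_j$ be obtained from $\nu$ by the multiplier $\beta_j/(\sqrt T|k|^2)$, so that $\nabla\psi_j=W_n[\beta_je]$. Put
$$\chi_{j,n}=\chi_j\big(W_n[F_{j1}],\dots,W_n[F_{jr}]\big),\qquad\varphi_n=\sum_j\chi_{j,n}\psi_j,\qquad Z_n=\sum_j\chi_{j,n}\nabla\psi_j.$$
Then $\nabla\varphi_n-Z_n=\sum_j\psi_j\nabla\chi_{j,n}$. By (12) and Cauchy–Schwarz,
$$\lambda_0^2\,\mathbb E\|\varphi_n\|_2^2\le C\sum_j\Big(\frac{\lambda_0}{\lambda_{b_j}}\Big)^2\to0,\qquad\mathbb E\|\nabla\varphi_n-Z_n\|_2^2\le C\sum_j\Big(\frac{\lambda_{a_j}}{\lambda_{b_j}}\Big)^2\to0.$$

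*Step 4: passage to the limit.* Take $\eta\in C_c^\infty(0,1)$ with $0\le\eta\le1$. By Step 2, the pair $(W_n[\eta e](x),Z_n(x))$ converges in law to $(W[\eta e],Z_1^\beta)$ for $x\in Q$, and to zero for $x\notin\overline Q$. Its fourth moments are uniformly bounded by (12). Uniform integrability and dominated convergence give the corresponding limits of the integrals of $\Psi$ for this pair.

The bound $\mathbb E|\hat\nu(k)|^2\le1$ gives
$$\limsup\mathbb E\|J_n-W_n[\eta e]\|_2^2\le C\int_0^1(1-\eta)^2dt.$$
Each of the three functions satisfies $|\Psi(p)-\Psi(p')|\le C(1+|p|+|p'|)|p-p'|$. We may therefore replace $Z_n$ by $\nabla\varphi_n$ and let $\eta\to1$ in $L^2$. This proves the lemma for elementary controls.

For a general control, approximate it by elementary ones. The Itô isometry gives convergence of the terminal values $Z_1^\beta$ in $L^2$, and a diagonal choice of $\varphi_n$ completes the proof. ∎
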